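# How Often Must the Setter Cheat in Evil Hangman?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Evil Hangman, the setter may replace her secret word at any turn by another word that agrees with her earlier answers. We ask how many such changes she needs. Take a finite language of words of length $k$ on which unlimited cheating forces $D$ failed guesses, and a target of $d\le(1-\varepsilon)(D+1)$ failed guesses, to be reached with certainty. A deterministic setter needs exactly $d$ changes. We show that a randomized, computationally unbounded setter needs at most $8k\ln(1/\varepsilon)$ changes in expectation, however large $D$, the language and the alphabet are. In the worst case over languages, this is optimal up to a constant factor. We also determine the asymptotic constant: the worst case is $(2+o(1))\,k\ln(1/\varepsilon)$ when first $\varepsilon\to0$ and then $k\to\infty$. The upper bound rests on a potential function and a reordering of the guesses. The sharp lower bound rests on a process that erases the vertices of a hypergraph slowly but destroys each of its edges quickly.

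## 1 Introduction

In Hangman, a *setter* picks a word of length $k$ from a known language, and a *guesser* names letters one at a time. The setter shows where each named letter occurs, and the guess *fails* if it occurs nowhere. The setter wants as many failures as possible before the word is fully shown.

In Evil Hangman the setter may also swap her word during the game, provided that no earlier answer becomes false. Barbay and Subercaseaux [1] proved that the usual greedy way of doing so is not competitive, and that deciding whether $d$ failures can be forced is coNP-hard. Their setter is free to swap at every turn. This raises the question of **how many times the setter really has to change her word in order to win.**

The closest earlier work that we know is by Gerbner [4], who limits the number of times that an adversary may change the input of a query problem, such as sorting or testing connectivity. His questioner always knows the current input. In Hangman this corresponds to a deterministic setter, and we are mainly interested in one who can keep a secret by tossing coins. For her, a standard idea from randomized online learning [6] and paging [3] gives a first bound. She answers optimally, holds a uniformly random consistent word, and redraws it when it is contradicted. On a language $L$ this costs at most $\ln|L|$ changes in expectation, a quantity that is unbounded even for one-letter words.

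We define the model in Section 2. In particular, we let $c(k,\varepsilon)$ be the expected number of changes needed, in the worst case over finite languages of $k$-letter words, to force $d\le(1-\varepsilon)(D+1)$ failures when $D$ is the optimum. As a preliminary result, we show (in Section 3) that a deterministic setter pays one change per failure. Our main result (in Section 4) is a randomized strategy whose cost depends only on $k$ and $\varepsilon$. Together with the lower bounds of Section 5, it gives
$$k\ln(1/\varepsilon)\;\le\; c(k,\varepsilon)\;\le\; 8k\ln(1/\varepsilon)\qquad\text{for all } k\ge1,\ 0<\varepsilon<1 .$$
Thus $O(k)$ changes buy any fixed fraction of the optimum below one. The left-hand side comes from a guesser who picks letters uniformly at random, and one might expect it to be exact. It is not: our strategy has leading constant $2$ as $\varepsilon\to0$, and we prove that no smaller constant works for all word lengths. Section 6 lists some open questions.

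Both players know the language, and we place no limit on their running time.

## 2 Preliminaries

We fix the notation for the original game (Section 2.1) and for its evil variant (Section 2.2), and then define the cost of a strategy (Section 2.3).

### 2.1 Hangman

A language is a nonempty set $L\subseteq\Sigma^k$ over a finite alphabet $\Sigma$. The answer to a guess $x$ is the set $B\subseteq[1..k]$ of positions of $x$ in the secret word. When $B=\varnothing$, we say that $x$ is *refused*. No letter is guessed twice, and we let the game run until the word is fully revealed.

For $S\subseteq L$, let $S[x,B]$ be the set of words of $S$ in which $x$ occupies exactly the positions $B$. For nonempty $S$, let $W(S)$ be the least number such that some deterministic guesser reveals every word of $S$ with at most that many failures. A single word has $W=0$.

We write $[\![P]\!]$ for $1$ if $P$ holds and $0$ otherwise. The guesser may start with any letter and continue optimally. Hence, for every nonempty $S$ and every letter $x$, there is an answer $B$ with
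$$S[x,B]\ne\varnothing\quad\text{and}\quad W(S[x,B])+[\![B=\varnothing]\!]\ \ge\ W(S).\tag{1}$$

### 2.2 Evil Hangman

The evil setter starts with a word $w_0\in L$. After hearing the $i$-th guess, she picks a word $w_i\in L$ consistent with her first $i-1$ answers, and answers according to $w_i$. A *change* is a turn with $w_i\neq w_{i-1}$. The guesser sees only the answers.

By (1), the setter can force $W(L)$ failures. She cannot force more, because her last word would have produced the same game if played honestly.

### 2.3 The cost of a strategy

A possibly randomized strategy *forces* $d$ if every play has at least $d$ failures, whatever the guesser does and however the coins fall. Its *cost* is the maximum over guessers of the expected number of changes. The guesser may depend on the strategy, but does not see its coins. Letting him randomize does not alter the maximum.

For an integer $0\le d\le W(L)$, let $C(L,d)$ be the infimum of the costs of the strategies that force $d$. For $0<\varepsilon<1$, put
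$$c(k,\varepsilon)=\sup\big\{\,C(L,d)\ :\ L\text{ has word length }k,\ \ d\le(1-\varepsilon)(W(L)+1)\,\big\}.$$
The $+1$ makes optimal play the special case $\varepsilon=1/(W(L)+1)$. Appending the same new letter to every word shows that $c$ is nondecreasing in $k$.

## 3 The deterministic cheater

Without coins, no failure comes for free.

**Theorem 1.** *For every language $L$ and every integer $0\le d\le W(L)$, the least cost of a deterministic strategy that forces $d$ is exactly $d$.*

*Proof.* Against a deterministic strategy, the guesser can compute the current word and always name one of its unrevealed letters. Each failure then requires a change.

Conversely, suppose that $f<d$ failures have occurred. The setter keeps an inclusion-minimal set $S$ of consistent words with $W(S)\ge d-f$, holds any word of $S$, and answers as in (1).

If $B\neq\varnothing$, minimality gives $S[x,B]=S$, and she keeps her word. If $B=\varnothing$, she scores a failure and moves to a minimal nonempty subset of $S[x,\varnothing]$ of value at least $d-f-1$. After $d$ failures she stops changing. Every change thus accompanies one of the first $d$ failures. ∎

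In the next section we show that randomization removes the dependence on $d$.

## 4 A Frugal Evil Adversary

The setter would like to draw a word that each letter is unlikely to hit, and to keep it until it is hit. Two things stand in her way. The guesser may make the remaining words ever more concentrated on a few letters. Moreover, refusing a letter can ruin the value of the game, so she may have to change a word that has not been hit.

We handle the first problem with a potential that trades value against concentration. For the second, we show that before a refusal becomes harmful, the setter always gets an opportunity to raise the potential substantially.

**Theorem 2.** *For all $k\ge1$ and $0<\delta<\varepsilon<1$,*
$$c(k,\varepsilon)\ \le\ 2k\,\frac{\varepsilon(1-\delta)}{\varepsilon-\delta}\,\ln\frac1\delta .$$
*In particular, with $\ell=\ln(1/\varepsilon)$, we have $c(k,\varepsilon)\le 8k\ell$ and $c(k,\varepsilon)\le 2k\,(\ell+\ln(1+\ell)+2)$.*

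*Proof.* Let $D=W(L)$ and $1\le d\le(1-\varepsilon)(D+1)$, and set
$$\theta=\frac{(\varepsilon-\delta)(D+1)}{k\ln(1/\delta)} .$$
Then
$$(1-\delta)D-\theta k\ln(1/\delta)=(1-\varepsilon)(D+1)-(1-\delta)>d-1.\tag{2}$$
We claim that
$$C(L,d)\le \frac{2\delta d}{\theta}+2k\ln\frac1\delta .\tag{3}$$
If $\theta<2\delta$, this follows from Theorem 1. Otherwise we use the strategy `FrugalCheater` defined below, which plays in phases and earns a *credit* in each.

- Lemma 6 shows that its answers are legal.
- Lemma 7 shows that it forces $d$, and that its total credit is at most $\delta d+\theta k\ln(1/\delta)$.
- Lemma 8 shows that its expected number of changes is at most $2/\theta$ times its expected total credit.

This proves (3). Substituting $\theta$ and $d\le(1-\varepsilon)(D+1)$ gives the main inequality. The choice $\delta=\varepsilon^2$ gives $4(1+\varepsilon)k\ell$. The choice $\delta=\varepsilon/(1+\ell)$ gives at most $2k(1+1/\ell)(\ell+\ln(1+\ell))$, which is at most $2k(\ell+\ln(1+\ell)+2)$. ∎

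For the rest of the section we fix $L,D,d,\delta,\theta$ satisfying (2) and $\theta\ge2\delta$.

**Definition 3 (Potential).** Let $S\subseteq L$ be nonempty. A letter is *open* in $S$ if two words of $S$ give different answers to it. Let $A(S)$ be the set of open letters. Define
$$H(S)=\min_{q\in[\delta,1]^{A(S)}}\Big\{\sum_{x\in A(S)}(q_x-\delta)\;+\;\theta\max_{w\in S}\sum_{x\in A(S),\ x\text{ in }w}\ln\frac1{q_x}\Big\},$$
and call a minimizing $q$ a vector of *optimal weights*. The *potential* of $S$ after $f$ failures is
$$\Psi(f,S)=f+(1-\delta)\min\{W(S),\,D-f\}-H(S).$$
The set $S$ is *reduced at $f$* if $\Psi(f,S')<\Psi(f,S)$ for every nonempty $S'\subsetneq S$.

The potential is nondecreasing in $f$. We have $H\ge0$, and the weights $q_x=\delta$ give $H(L)\le\theta k\ln(1/\delta)$. Therefore
$$\Psi(0,L)\ge(1-\delta)D-\theta k\ln\tfrac1\delta,\qquad \Psi(f,S)\le\delta f+(1-\delta)D,\qquad \Psi(f,\{w\})\le f.\tag{4}$$

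We first record the effect of some refusals, possibly followed by one positive answer. Only $s$ of the refusals are scored as failures. The others are imagined by the setter, who simply discards the corresponding words.

**Lemma 4.** *Let $q$ be optimal weights for $S$, let $P\subseteq A(S)$, and let $0\le s\le|P|$. Let $S'\subseteq S$ be a nonempty set of words that avoid $P$, with $W(S')\ge W(S)-|P|$. Then*
$$\Psi(f+s,S')-\Psi(f,S)\ \ge\ s-\sum_{x\in P}(1-q_x).$$
*If moreover $S'\subseteq S[y,B]$ for some $y\in A(S)$ and $B\ne\varnothing$, then $q_y-\delta+\theta\ln(1/q_y)$ may be added to the right-hand side.*

*Proof.* The minimum in the definition of $\Psi$ drops by at most $|P|$. No letter of $P$ is open in $S'$, so restricting $q$ to $A(S')\subseteq A(S)$ shows that $H$ drops by at least $\sum_{x\in P}(q_x-\delta)$. The potential thus gains at least $s-(1-\delta)|P|+\sum_{x\in P}(q_x-\delta)$, which is the stated amount.

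In the second case, $y$ is not open in $S'$ either, and it occurs in every word of $S'$. The first term of $H$ then drops by a further $q_y-\delta$, and the second by at least $\theta\ln(1/q_y)$. ∎

On a reduced set, the weights tell the setter how to draw her word.

**Lemma 5.** *If $S$ is reduced at $f$, there are optimal weights $q$ and a distribution $\mu$ on $S$ such that each open letter $x$ occurs in a word drawn from $\mu$ with probability at most $q_x/\theta$.*

*Proof.* Let $p_x(\mu)$ be the probability that $x$ occurs. For $z\in[0,\ln(1/\delta)]^{A(S)}$, put
$$F(z,\mu)=\sum_{x\in A(S)}\big(e^{-z_x}-\delta+\theta\,p_x(\mu)\,z_x\big).$$
This function is continuous, convex in $z$ and linear in $\mu$, and both variables range over compact convex sets. By the minimax theorem [7] it has a saddle point $(z,\mu)$. Since $H(S)=\min_z\max_\mu F$, the weights $q_x=e^{-z_x}$ are optimal.

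Suppose that $q_x=1$ for an open letter $x$, and take $B$ as in (1). Apply Lemma 4 with $s=0$, using $P=\{x\}$ if $B=\varnothing$, and $P=\varnothing$ otherwise. It gives $\Psi(f,S[x,B])\ge\Psi(f,S)$. As $x$ is open, $S[x,B]$ is a proper subset of $S$, a contradiction.

Hence every $z_x$ is positive. Since $z$ minimizes $F(\cdot,\mu)$ and $z_x$ can be decreased, we get $\partial F/\partial z_x=\theta p_x(\mu)-q_x\le0$. ∎

We can now describe the strategy. Ties are broken by a fixed rule that does not depend on the secret word.

> **Algorithm `FrugalCheater`.** The first phase starts from the set $L$.
>
> *Starting a phase from a set $R$, after $f$ failures.* Let $S$ be an inclusion-minimal maximizer of $\Psi(f,\cdot)$ among the nonempty subsets of $R$. It is reduced at $f$. Take $q$ and $\mu$ from Lemma 5, and draw the secret word $w$ from $\mu$.
>
> *During the phase.* Answer the letters that are not open in $S$ according to $w$. Let $x_1,x_2,\dots$ be the open letters guessed in this phase, and let $S_i$ be the set of words of $S$ that avoid $x_1,\dots,x_i$. On hearing $x_i$:
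>
> 1. Suppose that there are an answer $B$ and a nonempty $S'\subseteq S_{i-1}[x_i,B]$ with
> $$\Psi(f+i-1+[\![B=\varnothing]\!],\,S')\ \ge\ \Psi(f,S)+\theta-\delta .$$
> Then answer $B$ and start a new phase from $S'$. This is a *jump*.
> 2. Otherwise refuse $x_i$. If $x_i$ occurs in $w$, start a new phase from $S_i$. This is a *hit*.
>
> *Stopping.* The $d$-th failure ends the last phase. If it is a jump or a hit, take any word of $S'$ or $S_i$, respectively. Make no further change.

At a jump or a hit, the new word is chosen before the answer is spoken. These are the only turns at which the word can change.

Write $q_i=q_{x_i}$ and $t_i=q_1+\dots+q_i$, with $t_0=0$. The key lemma says that the refusals of rule 2 are harmless.

**Lemma 6.** *Let $x_1,\dots,x_n$ be distinct open letters, at none of which a jump is available. Then $t_n<\theta$, $S_n\ne\varnothing$ and $W(S_n)\ge W(S)-n$. Consequently $\Psi(f+n,S_n)\ge\Psi(f,S)+t_n$.*

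*Proof.* The last claim follows from the others by Lemma 4 with $s=n$. We prove the others by induction on $n$, the case $n=0$ being trivial.

Apply (1) to $S_{n-1}$ and $x_n$. By the induction hypothesis and Lemma 4, the resulting answer $B$ satisfies
$$\Psi\big(f+n-1+[\![B=\varnothing]\!],\,S_{n-1}[x_n,B]\big)\ge\Psi(f,S)+t_n-\delta .$$
No jump is available, so $t_n<\theta$.

We now present the same letters to an optimal setter in a different order. Call an index $j$ *heavy* if $q_j\ge t_j/\theta$. List first the heavy indices by nonincreasing weight, and then the other indices in increasing order. Starting from $S$, answer the letters in this order using (1). If all are refused, then $S_n\neq\varnothing$ and $W(S_n)\ge W(S)-n$, as required.

Otherwise, let $x_i$ be the first letter to get an answer $B\ne\varnothing$. Let $P$ be the set of indices listed before $i$, and let $S'$ be the set of words left after this answer. Then $W(S')\ge W(S)-|P|$, so for $0\le s\le|P|$ Lemma 4 gives
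$$\Psi(f+s,S')-\Psi(f,S)\ \ge\ s-\sum_{j\in P}(1-q_j)+q_i-\delta+\theta\ln\frac1{q_i}.\tag{5}$$
We derive a contradiction, using the identity $1-q_j=\int_{t_{j-1}}^{t_j}(1/q_j-1)\,dt$.

*Case 1: $i$ is heavy.* Every $j\in P$ has $q_j\ge\max\{q_i,t_j/\theta\}$. Hence
$$\sum_{j\in P}(1-q_j)\ \le\ \int_0^\theta\Big(\frac1{\max\{q_i,t/\theta\}}-1\Big)dt\ =\ \theta\ln\frac1{q_i}.$$
With $s=0$, inequality (5) gives $\Psi(f,S')\ge\Psi(f,S)$. Since $x_i$ is open, $S'\ne S$. This contradicts the fact that $S$ is reduced.

*Case 2: $i$ is not heavy.* Now $P$ consists of $1,\dots,i-1$ and the heavy indices above $i$. In particular $S'\subseteq S_{i-1}[x_i,B]$. Since $q_i<t_i/\theta$,
$$\sum_{j\in P,\ j>i}(1-q_j)\ \le\ \int_{t_i}^\theta\Big(\frac\theta t-1\Big)dt\ =\ \theta\ln\frac\theta{t_i}-\theta+t_i\ \le\ \theta\ln\frac1{q_i}-\theta+t_i .$$
Take $s=i-1$, and note that $s-\sum_{j<i}(1-q_j)+q_i=t_i$. The right-hand side of (5) is then at least $\theta-\delta$. So a jump was available at $x_i$, a contradiction. ∎

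The *credit* of a phase is $\theta-\delta$ if it ends with a jump. Otherwise it is $t_i$, where $i$ is the number of open letters refused in the phase.

**Lemma 7.** *`FrugalCheater` forces $d$. In every play, its total credit is at most $\delta d+\theta k\ln(1/\delta)$.*

*Proof.* Follow the potential of the current set, which is $S_i$ during a phase and $S'$ just after a jump, at the true number of failures. Neither the choice of $S$ at the start of a phase nor a failure on a letter that is not open decreases it. By Lemma 6 and the jump rule, it is therefore always at least $\Psi(0,L)$ plus the credit earned so far.

The current set is nonempty and consists of consistent words. If the word were fully revealed after $f<d$ failures, this set would be a singleton. Then (2) and (4) would give $f\ge\Psi(0,L)>d-1$, which is impossible.

At the $d$-th failure the potential is at most $\delta d+(1-\delta)D$. Subtracting the lower bound on $\Psi(0,L)$ in (4) bounds the total credit. ∎

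It remains to show that the changes are paid for by credit.

**Lemma 8.** *Against every guesser, the expected number of changes is at most $2/\theta$ times the expected total credit.*

*Proof.* Fix a deterministic guesser and everything that precedes the draw of $w$ in some phase. Let $g$ be the credit of this phase, and let $p$ be the probability that it ends with a jump or a hit. It suffices to show that $\mathbb E[g]\ge p\,\theta/2$.

Consider the run of the phase in which hits are ignored. It does not depend on $w$. As in Lemma 7, it is legal and continues until a jump or the $d$-th failure. The true phase is this run, cut at the first letter refused by rule 2 that occurs in $w$. By Lemma 5, for every $t\ge 0$, the probability of a cut at an index $i$ with $t_i\le t$ is at most $t/\theta$.

Suppose that the run ends with a jump. Then $g\ge\delta$ always, because $q_1\ge\delta$ and $\theta-\delta\ge\delta$. Hence
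$$\mathbb E[g]\ \ge\ \delta+\int_\delta^{\theta-\delta}\Big(1-\frac t\theta\Big)dt\ =\ \frac\theta2 .$$
Otherwise the run ends at the $d$-th failure, after $n$ open letters with $t_n<\theta$. Then $p\le t_n/\theta$, and $\mathbb E[g]\ge\int_0^{t_n}(1-t/\theta)\,dt\ge t_n/2$. ∎

The proof of Theorem 2 is now complete. Its factor $2$ arises because a word may be hit at a time spread uniformly over $[0,\theta]$. In the next section we show that this loss is real.

## 5 Languages that Require Many Changes

A simple family of languages already gives the right order of magnitude.

**Theorem 9.** *For all $k\ge1$ and $0<\varepsilon<1$, we have $c(k,\varepsilon)\ge k\ln(1/\varepsilon)$.*

*Proof.* Split $n=b^2$ letters into $b$ blocks of $b$ letters. Let $L$ consist of all words made of $k$ distinct letters of one block. Any $b(b-k+1)-1$ guesses can be refused, so $W(L)/n\to1$ as $b\to\infty$. Let $d=\lfloor(1-\varepsilon)(W(L)+1)\rfloor$.

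The guesser names uniformly random new letters until one succeeds, and then finishes within its block. To force $d$, the setter must therefore refuse his first $d-b$ guesses. After $i$ refusals, the next guess is in her word with probability $k/(n-i)$. Her cost is thus at least $\sum_{i=0}^{d-b-1}k/(n-i)$, which tends to $k\ln(1/\varepsilon)$. ∎

To gain a factor of two, the guesser must become more likely to hit a word the longer it has been held, although he does not know when it was chosen. We first describe this task on hypergraphs. A *cover* of a hypergraph is a set of vertices that meets every edge.

**Definition 10 (Erosion).** Let $G=(V,E)$ be a $k$-uniform hypergraph. Take a complete $Q$-ary tree of depth $T$, for some $Q$. Give each node $u$ a set $X(u)\subseteq V$ of *erased* vertices, which is empty at the root and nondecreasing along each branch.

The *lifetime* at $u$ of a set $e$ disjoint from $X(u)$ is the expected number of steps that a uniformly random descent from $u$ takes to reach either a leaf or a node $u'$ with $X(u')\cap e\ne\varnothing$. For $\Lambda,\beta>0$, the sets $X(u)$ form a *$(T,\Lambda,\beta)$-erosion* of $G$ if:

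- **(E1)** at every node $u$, every edge disjoint from $X(u)$ has lifetime at most $\Lambda$;
- **(E2)** for every leaf $u$ and every cover $Z$ of $G$, we have $|Z\setminus X(u)|\ge\beta|V|$.

An erosion can be turned into a language in which the setter has to hold an intact edge throughout the descent.

**Lemma 11.** *If some $k$-uniform hypergraph has a $(T,\Lambda,\beta)$-erosion, then $c(k+2,\varepsilon)\ge T/\Lambda-1$ for every $0<\varepsilon<\beta$.*

*Proof.* Fix $\eta>0$ with $(1-\varepsilon)(1-\eta)>1-\beta$. Let $K$ be a large perfect square, and put $n=K|V|$. Asymptotic notation refers to $K\to\infty$.

**The language.** Choose a list of $K^{3/2}$ tuples from $[1..K]^k$ such that:

- (a) each value appears at most $2\sqrt K$ times in each coordinate;
- (b) every product of $k$ subsets of $[1..K]$, each of size at least $\eta K$, contains more than $n$ entries of the list.

Independent uniform tuples have both properties with probability tending to one. Indeed, by Chernoff's bound, a binomial variable of mean $\nu$ falls outside $[\nu/2,2\nu]$ with probability at most $2e^{-\nu/8}$. Property (a) concerns $kK$ variables of mean $\sqrt K$, and (b) concerns at most $2^{kK}$ variables of mean at least $\eta^kK^{3/2}$.

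The *main letters* are the $n$ pairs in $V\times[1..K]$, and those with first component $v$ form the *class* $v$. Fix an order on each edge. There is also a *tag* letter $(e,i,Z)$ for each edge $e=(v_1,\dots,v_k)$, each index $i$ of the list, and each cover $Z$. If the $i$-th tuple is $(j_1,\dots,j_k)$, the *stem* of this tag is the string
$$(v_1,j_1)\ \cdots\ (v_k,j_k)\ (e,i,Z).$$
A word of $L$ is a stem followed by one more letter. That letter is either the stem's tag again, or a main letter whose class is not in the stem's cover $Z$.

**The value is large.** We show that $W(L)\ge(1-\eta)n-k-1$. Call a class *depleted* when fewer than $\eta K$ of its letters are unguessed.

Suppose that at most $n$ letters have been guessed, and that the depleted classes do not form a cover. This holds at the start, since the empty set is not a cover by (E2). Some edge then avoids the depleted classes. By (b), for every cover $Z$ there is a stem with that edge and cover $Z$ none of whose letters has been guessed.

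The setter can therefore refuse everything until either she has scored $n$ failures, which suffices, or she hears a guess $x$ that makes the depleted classes a cover $Z$. In the latter case she commits to a stem with this cover $Z$, none of whose letters was guessed before $x$.

Let $Y$ be the set of unguessed main letters that are neither in the stem nor in a class of $Z$. She makes the last letter of her word the last letter of $Y$ to be guessed, or the tag if $Y$ is empty. When the game ends, at least $(1-\eta)K$ letters of every class have been guessed. At most $k+1$ main letters succeeded, which proves the bound.

**The guesser.** He makes a uniformly random descent of the tree. On reaching a node $u$, he guesses all unguessed letters of the classes in $X(u)$.

If a letter is ever revealed in one of the first $k$ positions, he abandons the descent. By (a), only $O(\sqrt K)$ tags are compatible with that letter, and he guesses them all. He now knows the stem and its cover $Z$. He finishes by guessing the remaining letters of the stem and of the classes outside $Z$. If the descent ends without such a revelation, he finishes arbitrarily.

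In a play abandoned at a node $u$, no guess in a class of $Z\setminus X(u)$ fails. By (E2), applied to a leaf below $u$, there are at most $(1-\beta)n+O(\sqrt K)$ failures. For large $K$ this is less than $d=\lfloor(1-\varepsilon)(W(L)+1)\rfloor$. So a strategy that forces $d$ reveals none of the first $k$ positions during the descent.

**Counting changes.** Let $u_t$ be the node reached after $t$ steps, and let $e_t$ be the edge of the setter's word once the guesses for $u_t$ have been answered. By the above, $e_t$ avoids $X(u_t)$.

Put $\tau_0=0$. Let $\tau_{i+1}$ be the first $t>\tau_i$ at which $X(u_t)$ meets $e_{\tau_i}$, or $T$ if there is none. Let $J$ be the first index with $\tau_J=T$. The setter makes a change in each of the first $J-1$ intervals $(\tau_i,\tau_{i+1}]$.

The future steps of the descent are independent of the play so far. Hence, by (E1), each interval has conditional expected length at most $\Lambda$. Summing gives $T\le\Lambda\,\mathbb E[J]$, so the cost is at least $T/\Lambda-1$. ∎

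We now construct the erosion. If each vertex were erased independently with probability $1/(mk)$ per step, an edge would live about $m$ steps. We erase at essentially the same rate, yet every edge lives only about $m/2$ steps.

To achieve this, the victims of each step are selected gradually over the preceding $m$ steps. This lets us correlate the vertices of an edge so that the next $m$ chances of destroying it are mutually exclusive.

**Lemma 12.** *Let $m\ge2$ and $r=m!$, and let $k\ge r^m$ be a multiple of $m$. Put $\kappa=\frac{m+1}m\cdot\frac r{r-1}$. For every sufficiently large multiple $T$ of $m$, some $k$-uniform hypergraph has a $(T,\Lambda,\beta)$-erosion with*
$$\Lambda=\frac m2+1,\qquad \beta=\frac1{2k}\,e^{-\kappa T/(mk)} .$$

*Proof.* We choose $T$ large in terms of $m$ and $k$, and then the arity $Q$ large in terms of $m$ and $T$. Put $a_j=r^j/m$ for $0\le j<m$, and $a_m=k/m$. For $1\le j\le m$, put $\rho_j=a_{j-1}/a_j$. Thus $\rho_j\le1/r$ and $\rho_1=1/r$.

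**The hypergraph.** Split the positions $1,\dots,k$ into $m$ *teams* of size $a_m$. At the root, the teams have *countdowns* $1,\dots,m$. At each step down the tree the countdowns decrease by one, except that $1$ is followed by $m$.

A *trace* of a position records, over the whole tree, the outcome of the following *reference process*.

- At the root, a position with countdown $j$ is *marked* with probability $a_j/a_m$.
- On a step from a node to a child, a marked position with countdown $j$ *passes* with probability $\rho_j$, using a fresh coin for each child. An unmarked position does not pass.
- If $j>1$, the position is marked at the child exactly when it passes.
- If $j=1$, the position is *erased* at the child exactly when it passes. It is marked at the child in any case.

For each position $i$, let $V_i$ contain copies of its traces in numbers proportional to their probabilities. These probabilities are rational, so we can take the sets $V_i$ finite, disjoint and of equal size. Let $V$ be their union, and let $X(u)$ consist of the vertices whose trace is erased at $u$ or at an ancestor of $u$.

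The edges of $G$ are all sets with one vertex in each $V_i$ that have lifetime at most $\Lambda$ at every node $u$ where they avoid $X(u)$. Then (E1) holds by definition. To prove (E2), fix a leaf $u^*$ and call its branch the *spine*. We construct a random set $e$ that avoids $X(u^*)$, is likely to be an edge, and is unlikely to use any given vertex.

**A coupling of $k$ traces.** We generate the traces of all positions jointly, from the root down. Each node at which no position has yet been erased gets a *horizon* $h\in[1..m]$, and we maintain the following invariant:

> at a node of horizon $h$, for each $j\le h$, the team with countdown $j$ has exactly $a_j\,m/h$ marked members.

These numbers are integers. Indeed $h$ divides $r$, and $j=m$ occurs only when $h=m$.

The root has horizon $m$. There we mark a uniformly random set of $a_j$ members of the team with countdown $j$, for each $j$. Given the state at a node, its children are generated independently by the rules below. All selections are uniform among the marked members of a team.

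1. *Child on the spine.* Nobody with countdown $1$ passes. For $2\le j\le m$, exactly $a_{j-1}$ members with countdown $j$ pass. The child has horizon $m$, like its parent.
2. *Child off the spine, whose parent has horizon $h$.* The teams with countdown above $h$ follow the reference process. For the other teams, one of two things happens.
   - With probability $1/h$, one member with countdown $1$ passes and is erased, and nobody with countdown $2,\dots,h$ passes. The child has no horizon.
   - With probability $1-1/h$, nobody with countdown $1$ passes, and for $2\le j\le h$ exactly $a_{j-1}m/(h-1)$ members with countdown $j$ pass. The child has horizon $h-1$.
3. *Child whose parent has no horizon.* All positions follow the reference process.

The second alternative of rule 2 is feasible, because it selects a fraction $\rho_j\,h/(h-1)\le2/r\le1$ of the marked members. The rules preserve the invariant.

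For each $i$, pick a uniformly random copy in $V_i$ of the trace obtained. These $k$ vertices form $e$. By rule 1, $e$ avoids $X(u^*)$.

**The distribution of one vertex.** Under rule 2, a marked position with countdown $1$ passes with probability $\frac1h\cdot\frac hr=\rho_1$. One with countdown $2\le j\le h$ passes with probability $\frac{h-1}h\cdot\frac{\rho_jh}{h-1}=\rho_j$. Under rule 1, one with countdown $j\ge2$ also passes with probability $\rho_j$.

So, conditionally on all nodes generated earlier, each position behaves as in the reference process, with one exception. On a step along the spine, a marked position with countdown $1$ fails to pass with probability $1$ instead of $1-1/r$. Let $N(v)$ be the number of such steps in the trace of a vertex $v\notin X(u^*)$. Multiplying the conditional probabilities gives
$$\Pr[v\in e]=\frac k{|V|}\,(1-1/r)^{-N(v)} .$$
Call $v$ *typical* if $N(v)\le\frac{m+1}m\cdot\frac{Tr}{mk}$. Since $-\ln(1-1/r)\le1/(r-1)$, a typical vertex satisfies
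$$\Pr[v\in e]\ \le\ \frac k{|V|}\,\exp\Big(\frac{\kappa T}{mk}\Big)\ =\ \frac1{2\beta|V|}.\tag{6}$$

Each position has countdown $1$ at exactly $T/m$ non-leaf nodes of the spine. It is marked at these nodes independently, each time with probability $a_1/a_m=r/k$. For each vertex of $e$, the number $N$ is therefore binomial with parameters $T/m$ and $r/k$. By the law of large numbers, if $T$ is large, then all $k$ vertices of $e$ are typical with probability at least $3/4$, whatever the value of $Q$.

**The set $e$ is usually an edge.** The nodes $u$ at which $e$ avoids $X(u)$ are exactly those with a horizon. Condition on the state at a non-leaf node $u$, with horizon $h$. The lifetime of $e$ at $u$ is an average of $Q$ terms, one for each possible first step. A step along the spine contributes at most $T$.

Along any fixed branch that starts with a step off the spine, rule 2 makes the time of the first erasure uniform on $[1..h]$, unless a leaf is reached earlier. The terms for the children off the spine are thus independent, lie in $[1,m]$, and have mean at most $(m+1)/2$.

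Let $Q\ge4T$. The lifetime can exceed $m/2+1$ only if the sum of these terms exceeds its mean by $Q/4$. By Hoeffding's inequality [5], this has probability at most $\exp(-Q/(8m^2))$. There are fewer than $Q^T$ non-leaf nodes, so for large $Q$ the set $e$ is an edge with probability at least $3/4$.

**Conclusion.** With probability at least $1/2$, the set $e$ is an edge made of typical vertices. A cover $Z$ must then meet it in a typical vertex outside $X(u^*)$. By (6) and the union bound,
$$\frac12\le\frac{|Z\setminus X(u^*)|}{2\beta|V|},$$
which is (E2). ∎

The two lemmas show that the leading constant of Theorem 2 cannot be improved for long words.

**Theorem 13.** *For every $\zeta>0$ there is a $k_0$ such that, for every word length $k\ge k_0$,*
$$2-\zeta\ \le\ \liminf_{\varepsilon\to0}\frac{c(k,\varepsilon)}{k\ln(1/\varepsilon)}\ \le\ \limsup_{\varepsilon\to0}\frac{c(k,\varepsilon)}{k\ln(1/\varepsilon)}\ \le\ 2 .$$

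*Proof.* The upper bound follows from Theorem 2. For the lower bound, fix $m\ge5$, and let $k'$ be the largest multiple of $m$ with $k'\le k-2$. For large $k$ we have $k'\ge(m!)^m$, so Lemma 12 applies to $k'$.

Given a small $\varepsilon$, let $T$ be the largest multiple of $m$ for which $\beta>\varepsilon$. Then $T=(mk'/\kappa)\ln(1/\varepsilon)-O(1)$ as $\varepsilon\to0$. By Lemma 11,
$$c(k,\varepsilon)\ \ge\ c(k'+2,\varepsilon)\ \ge\ \frac{2m}{(m+2)\,\kappa}\,k'\ln\frac1\varepsilon-O(1)\ \ge\ 2\Big(1-\frac4m\Big)k'\ln\frac1\varepsilon-O(1).$$
Since $k'\ge k-m-1$, it suffices to take $m$ large and then $k_0$ large. ∎

## 6 Discussion

A deterministic setter has to cheat once for every failure she forces (Theorem 1). A randomized setter who gives up an $\varepsilon$ fraction of the optimum needs only $\Theta(k\ln(1/\varepsilon))$ expected changes in the worst case (Theorems 2 and 9). The leading constant is $2$ when first $\varepsilon\to0$ and then $k\to\infty$ (Theorem 13). Taking $\varepsilon=1/(D+1)$ in Theorem 2 shows that even optimal play costs at most $8k\ln(D+1)$ changes in expectation.

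Some restriction on $k$ in Theorem 13 is necessary. For $k=1$, a language of $n$ words has value $n-1$. Refusing the first $d$ guesses while holding a uniformly random remaining word costs at most $\sum_{i<d}1/(n-i)\le\ln(n/(n-d))$. With Theorem 9, this gives $c(1,\varepsilon)=\ln(1/\varepsilon)$ exactly. We do not know the leading constant for any fixed $k\ge2$, and Lemma 12 approaches $2$ only for very long words. Nor do we know whether the $\ln\ln(1/\varepsilon)$ term of Theorem 2 is needed.

Finally, `FrugalCheater` evaluates $W$, which is NP-hard to compute [1], and it maximizes over all subsets of the current set. It remains open what trade-off between failures and changes a polynomial-time setter can achieve.
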